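# Sparsest Partial Optimal Transport Plans: A Linear Regularizer and a Sharp Threshold of Two

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks how close an efficient Partial Optimal Transport (POT) solver can come to the sparsest plan within a given cost budget. Quadratic regularization can miss this optimum by a factor of $(n-1)^2$. We first show that a regularizer which is linear in the slack variables comes within a factor of two. Logarithmically many calls to any approximate POT solver give nearly the same guarantee. We then prove that the factor two is optimal unless P = NP. It is NP-hard to distinguish instances having an optimal plan with $(1+\delta)n$ nonzeros from those in which every nearly optimal, nearly feasible plan has at least $(2-\delta)n$. This also settles the approximability of fixed-charge transportation with uniform charges. Finally, leaving a fraction $\eta$ of the mass unshipped lowers the factor to $2-\sqrt{2\eta}$ for general costs, and to one for squared Euclidean costs in fixed dimension, with a small cost tolerance.**

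## I. Introduction

Partial Optimal Transport (POT) moves a prescribed amount of mass between two measures at minimum cost [2, 3]. Its plans are often read as correspondences, so plans with few nonzero entries are preferred. The usual tool is quadratic regularization [4]. It was brought to POT in [1, 5, 6], and its support has been described sharply for smooth balanced problems [7]. In particular, [1] compares several ε-approximate POT solvers by the sparsity of their outputs. Such a comparison has a natural benchmark: *the sparsest plan that is equally accurate. How close to it can a solver get?*

In balanced transport, every plan has at least $n$ nonzeros and every vertex plan has at most $2n-1$. In POT there is no such safeguard, because the solver also chooses which points to use.

Existing work on explicit sparsity does not answer the question. Liu et al. [8] treat cardinality constraints through a convex relaxation, and Manupriya et al. [9] analyze greedy methods for a problem with penalized marginals. With zero costs and balanced marginals, the question becomes the minimum common integer partition problem, which is APX-hard [10] and approximable within $6/5+\delta$ [11]. The closest work is that of Chen, Li and Liang [12] on fixed-charge transportation. For uniform charges and arbitrary linear costs, with all mass shipped, their results give a 2-approximation and APX-hardness. To our knowledge, the gap between these bounds has remained open, and no approximation guarantee was known for budgeted POT.

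Our contributions are the following, where $k^*$ is the least number of nonzeros within the budget.

- We find a plan within the budget with at most $2k^*$ nonzeros in polynomial time. With additive cost error ε, logarithmically many calls to any POT solver give $2k^*+2$ (Theorem 3.1).
- We prove that no factor below two is achievable unless P = NP. This holds for balanced, almost uniform marginals, even if the solver may violate both the budget and the mass by a small constant fraction of the transported mass (Theorem 4.1).
- We show that giving up a fraction $\eta$ of the mass saves a fraction of order $\sqrt\eta$ of the entries (Theorem 5.1). In fixed dimension, small tolerances in mass and cost remove the gap entirely (Theorem 5.3).

## II. Preliminaries

### A. Notation

Let $\mathbf r,\mathbf c\in\mathbb R^n$ be positive marginals, let $\mathbf C\in\mathbb R_+^{n\times n}$ be a cost matrix, and let $D=\|\mathbf C\|_{\max}$. Inputs are rational, and the algorithms apply unchanged to rectangular matrices.

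Rows and columns are both called *points*. A point $v$ has *mass* $m_v$, equal to $r_i$ or $c_j$. Its *load* $\mathbf X(v)$ is the corresponding row or column sum of $\mathbf X$, and it is *saturated* if $\mathbf X(v)=m_v$. A *subplan* is a matrix $\mathbf X\ge0$ with nonnegative slacks

$$\mathbf p=\mathbf r-\mathbf X\mathbf 1,\qquad \mathbf q=\mathbf c-\mathbf X^\top\mathbf 1 .$$

We write $|\mathbf X|$ for its total mass and $\|\mathbf X\|_0$ for its number of nonzeros. Its support is viewed as a bipartite graph on the points.

### B. Sparsest Partial Optimal Transport Formulation

For $0<s\le\min\{\|\mathbf r\|_1,\|\mathbf c\|_1\}$, the set $\mathscr U(\mathbf r,\mathbf c,s)$ of *plans* consists of the subplans of mass $s$. Let OPT be the minimum of $\langle\mathbf C,\mathbf X\rangle$ over this set. A plan is *ε-approximate* if it costs at most $\mathrm{OPT}+\varepsilon$.

**Definition 1:** For a budget $B\ge\mathrm{OPT}$, let

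$$k^*=\min\{\|\mathbf X\|_0:\ \mathbf X\in\mathscr U(\mathbf r,\mathbf c,s),\ \langle\mathbf C,\mathbf X\rangle\le B\},\tag{1}$$

and let $\mathbf X^*$ be a minimizer.

**Remark 2.1:** Neither exact optimization nor quadratic regularization approximates (1). Take $s=1$, $0<\varepsilon<1$ and $\mathbf r=\mathbf c=(1,\frac1{n-1},\dots,\frac1{n-1})$. Let $C_{11}=\varepsilon$, and for $i,j>1$ let $C_{1j}=C_{i1}=1$ and $C_{ij}=0$. The plan $X_{11}=1$ is ε-approximate and has one nonzero. Every optimal plan has at least $n-1$.

The quadratic formulation of [1] adds $\gamma(\|\mathbf X\|_F^2+\|\mathbf p\|^2+\|\mathbf q\|^2)$, here with $\gamma=\varepsilon/2$. Its unique minimizer is invariant under transposition and under permutations of the last $n-1$ rows. Moving mass from $(1,j),(i,1)$ to $(1,1),(i,j)$ has derivative at most $\varepsilon-2+2\gamma<0$, so the cross entries vanish. At $X_{11}=1$, moving mass to $(i,j)$ also has negative derivative. Hence the minimizer has at least $(n-1)^2$ nonzeros.

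## III. A Linear Regularizer for Sparse POT

We charge each point for the fraction of its mass that is used:

$$\sigma(\mathbf X)=\sum_v\frac{\mathbf X(v)}{m_v}=2n-\sum_i\frac{p_i}{r_i}-\sum_j\frac{q_j}{c_j}.\tag{2}$$

This is at most the number of points with positive load, so $\sigma(\mathbf X^*)\le2k^*$. It is a symmetric variant of Balinski's linearization of fixed charges [13]. It is constant in balanced transport, whereas in POT it decides which points are used.

The algorithm has two subroutines. The first rests on counting tight constraints, as in [14].

**Lemma 1 (PURIFY):** Given a subplan $\mathbf X$, one can compute in $\mathcal O(n^2\log n)$ operations a subplan $\mathbf X'$, supported inside the support of $\mathbf X$, such that

$$|\mathbf X'|=|\mathbf X|,\qquad\langle\mathbf C,\mathbf X'\rangle\le\langle\mathbf C,\mathbf X\rangle,\qquad\|\mathbf X'\|_0\le\lceil\sigma(\mathbf X)\rceil+1.$$

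The coefficients $1/m_v$ can be very large, which would slow down an additive solver. The second subroutine removes this difficulty.

**Lemma 2 (TILT):** For every $\lambda\ge0$, a plan minimizing $\langle\mathbf C,\mathbf X\rangle+\lambda\sigma(\mathbf X)$ to within $\varepsilon/2$ can be found with $\mathcal O(n^2)$ operations and one call to an $\varepsilon/2$-approximate POT solver, on costs in $[0,5D]$.

---

**Algorithm 1** Linearly regularized POT

**Input:** marginals $\mathbf r,\mathbf c$; cost $\mathbf C$; mass $s$; budget $B$; accuracy $0<\varepsilon\le sD$

1. Set $\lambda^-=0$, $\lambda^+=2sD$ and $\mathbf X^\pm=\mathrm{TILT}(\lambda^\pm)$.
2. If $\langle\mathbf C,\mathbf X^+\rangle\le B+\varepsilon$, return $\mathrm{PURIFY}(\mathbf X^+)$.
3. While $\lambda^+-\lambda^->\varepsilon/(4n)$, let $\lambda$ be the midpoint and $\mathbf X=\mathrm{TILT}(\lambda)$. If $\langle\mathbf C,\mathbf X\rangle\le B+\varepsilon$, replace $(\lambda^-,\mathbf X^-)$ by $(\lambda,\mathbf X)$. Otherwise replace $(\lambda^+,\mathbf X^+)$.
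4. Let $\mathbf X$ be the convex combination of $\mathbf X^-$ and $\mathbf X^+$ with cost $B+\varepsilon$.

**Output:** $\mathrm{PURIFY}(\mathbf X)$

---

**Theorem 3.1:**

(a) A plan of cost at most $B$ with at most $2k^*$ nonzeros can be computed in polynomial time.

(b) Algorithm 1 returns a plan of cost at most $B+\varepsilon$ with at most $2k^*+2$ nonzeros. It uses $\mathcal O(\log(2nsD/\varepsilon))$ solver calls and $\mathcal O(n^2\log(2nsD/\varepsilon))$ further operations.

For bounded total masses and costs, the solver of [3] makes the total time in (b) $\widetilde{\mathcal O}(n^2/\varepsilon)$. Complete proofs of all results are in the Appendix.

*Proof sketch:*

**Step 1:** Minimize σ under the budget, by linear programming for (a) and by bisection for (b).

**Step 2:** Apply Lemma 1 together with $\sigma(\mathbf X^*)\le2k^*$.

**Step 3:** For (a), remove the additive constant by guessing one entry of $\mathbf X^*$. ■

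## IV. Optimality of the Factor Two

For balanced uniform marginals, Birkhoff's theorem gives an optimal plan with exactly $n$ nonzeros. After an arbitrarily small constant relative perturbation of the marginals, it becomes hard to improve on the trivial bounds $n$ and $2n-1$.

**Theorem 4.1:** For every $\delta>0$ there is $\eta>0$ with the following property. Consider instances with $\mathbf C\in\{0,1\}^{n\times n}$, $s=\|\mathbf r\|_1=\|\mathbf c\|_1$, and all masses within a factor $1+\delta$ of each other. It is NP-hard to distinguish the following two cases.

- **Yes:** some plan of cost zero has at most $(1+\delta)n$ nonzeros.
- **No:** every subplan of mass at least $(1-\eta)s$ and cost at most $\eta s$ has at least $(2-\delta)n$ nonzeros.

*Proof sketch:*

**Step 1:** We start from a hitting set problem in which either very few vertices suffice or almost all are needed.

**Lemma 3:** For every $\delta\in(0,1/5]$ there are an integer $\Delta$ and $\beta>0$ with the following property. Consider hypergraphs on $M$ vertices with nonempty, possibly repeated hyperedges, and with all degrees and hyperedge sizes at most $\Delta$. It is NP-hard to distinguish the following two cases.

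- Some set of at most $\delta M$ vertices meets every hyperedge.
- Every set of at least $\delta M$ vertices contains at least $\beta M$ hyperedges.

Gaps of this kind are due to Dinur, Guruswami, Khot and Regev [15]; see also [16]. We include a short proof of this version, using their biased long code.

**Step 2:** Each vertex becomes a long chain of row–column pairs. An idle chain uses one entry per pair. A chain carrying a small flow uses two.

**Step 3:** Each hyperedge must send a unit of flow through the chain of one of its vertices. Cut arguments show that in the No case almost all chains use two entries per pair, even when some mass is lost. ■

**Corollary 4.2:** Unless P = NP, neither (1) nor the uniform fixed-charge problem, which minimizes $\|\mathbf X\|_0+\langle\mathbf C,\mathbf X\rangle$ over balanced plans, has a polynomial-time approximation with a constant factor below two.

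For (1), take $B=0$. For the fixed-charge problem, multiply the costs by $2n/(\eta s)$. Thus Theorem 3.1(a) and the 2-approximation of [12] are both optimal.

## V. Trading Mass for Sparsity

In applications $s$ is often a tuning parameter, so shipping slightly less may be acceptable. Deleting the smallest entries gives a factor $2-2\eta$ at mass $(1-\eta)s$. One can do better.

### A. General Costs

**Theorem 5.1:** Let $0<\eta\le5/16$ and

$$\alpha(\eta)=\min\Big\{2-\sqrt{2\eta},\ \tfrac94-\sqrt{5\eta}\Big\}.$$

In polynomial time one can compute a subplan of mass at least $(1-\eta)s$ and cost at most $B$ with at most $\alpha(\eta)k^*+\mathcal O(\sqrt{k^*})$ nonzeros.

In particular, $k^*+\mathcal O(\sqrt{k^*})$ entries suffice to ship $11/16$ of the mass, where deletion guarantees only one half.

*Proof sketch:*

**Step 1:** Solve Balinski's relaxation and cut its support into small blocks.

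**Step 2:** The factor two arises from edges whose ends have nearly equal masses. Such edges can be rounded to a matching with little loss. We round the points below a random mass threshold in this way and purify the rest.

**Step 3:** A linear program selects the roundings of the blocks. ■

**Remark 5.2:** The order $\sqrt\eta$ cannot be improved relative to this relaxation. Take $N$ rows of mass $1+\theta$, each joined at zero cost to two private unit columns, with all other costs one. Let $B=0$ and $s=N(1+\theta)$. The relaxation has value $s$. Each missing entry loses mass at least θ, so at least $2N-\eta s/\theta$ entries are needed. For $\theta=\sqrt{\eta/2}$ this is at least $(2-2\sqrt{2\eta})s$.

### B. Low-Dimensional Costs

The domain adaptation and color transfer tasks of [1] use squared Euclidean costs in the plane. In this setting the gap disappears.

**Theorem 5.3:** Let $C_{ij}=\|\mathbf x_i-\mathbf y_j\|_2^2$ for given points in $[0,1]^d$, and let $0<\eta<1$. One can compute a subplan of mass at least $(1-\eta)s$ and cost at most $B+\eta s$ with at most $k^*$ nonzeros. The time is a function of $(d,\eta)$ times a fixed polynomial in the input size.

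*Proof sketch:*

**Step 1:** Round locations and shipment sizes to boundedly many types, and pool the very heavy points.

**Step 2:** Solve a configuration integer program, in the style of bin packing schemes [17].

**Step 3:** Undo the pooling and delete the few surplus entries. ■

**Remark 5.4:** Bounded dimension is necessary. In the instances of Theorem 4.1, each column has at most $\Delta+1$ zero costs. Let $\mathbf x_i$ be the $i$th unit vector. Let $\mathbf y_j$ be the indicator of $\{i:C_{ij}=0\}$, padded in extra coordinates to have $\Delta+1$ ones. Then $\|\mathbf x_i-\mathbf y_j\|_2^2=\Delta+2C_{ij}$, so the hardness persists with budget $\Delta s$ and tolerance $\eta/(\Delta+1)$. The mass tolerance is also necessary, because the exact problem is APX-hard even when all locations coincide [10].

## VI. Conclusions and Future Works

The sparsest POT plan within a budget can be approximated within a factor of two, and within no smaller factor unless P = NP. A linear function of the slack variables attains this threshold.

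We have not determined the best factor at a fixed tolerance η. Theorem 5.1 bounds it asymptotically by $2-\sqrt{2\eta}$. Theorem 4.1 shows that it tends to two as $\eta\to0$, but at a much slower rate. The results are theoretical, and the dependence on $d$ and η in Theorem 5.3 is far from practical.

## VII. Appendix: Proofs of Theorems and Lemmas

### A. Proof of Lemma 1

First cancel the cycles of the support, each in a direction that does not increase the cost. This preserves all loads and leaves a forest. With dynamic trees it takes $\mathcal O(n^2\log n)$ operations [18, Appendix C].

In each tree that has an unsaturated point, choose one such point as the root. Every other unsaturated point of that tree defines an alternating $\pm1$ vector on its path to the root. This vector changes only the loads of the two ends of the path. These vectors are linearly independent, since each is the only one that changes the load of its non-root end.

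If there are at least three such vectors, some nonzero combination of three of them preserves both $|\mathbf X|$ and σ. Choose its sign so that the cost does not increase. Move along it until an entry vanishes or a new point becomes saturated. Saturated points stay saturated, so there are $\mathcal O(n)$ such steps, each taking $\mathcal O(n)$ operations.

At the end there are at most two such vectors. A tree with $a$ saturated and $j$ unsaturated points has $a+j-1$ edges. Hence $\|\mathbf X'\|_0\le S+2$, where $S$ is the number of saturated points. If some point with positive load is unsaturated, then $S<\sigma(\mathbf X)$, so $S\le\lceil\sigma(\mathbf X)\rceil-1$. Otherwise $\|\mathbf X'\|_0\le S=\sigma(\mathbf X)$. ■

### B. Proof of Lemma 2

The objective is the transport cost for $C_{ij}+a_i+b_j$, where $a_i=\lambda/r_i$ and $b_j=\lambda/c_j$. Shifting all $a_i$ by a constant changes the objective by a constant. We may therefore assume

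$$\sum_{a_i<0}r_i\le s\le\sum_{a_i\le0}r_i,\tag{3}$$

and likewise for the columns. Let $\tilde a_i,\tilde b_j$ be these numbers clipped to $[-D,D]$. Call the solver on

$$\tilde C_{ij}=C_{ij}+\tilde a_i+\tilde b_j+2D\in[0,5D].$$

Modify its output by moving mass within columns, in two phases.

1. While a row with $a_i>D$ has positive load, (3) gives an unsaturated row with $a_{i'}\le0$. Move mass from $i$ to $i'$.
2. While a row with $a_i<-D$ is unsaturated, (3) gives a row of positive load with $a_{i'}\ge0$. Move mass from $i'$ to $i$.

Per unit of mass, each move lowers the $\tilde a$-term by at least $D$ and raises the $\mathbf C$-term by at most $D$. So the $\tilde{\mathbf C}$-cost does not increase. A maximal move empties an entry or saturates a row, and donors and recipients are disjoint in each phase. There are thus $\mathcal O(n^2)$ moves. Treat the columns in the same way, which preserves row loads.

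The resulting plan has zero load wherever $a_i>\tilde a_i$ and full load wherever $a_i<\tilde a_i$, and likewise for columns. It therefore exactly minimizes the difference between the true and clipped objectives. It also minimizes the clipped objective to within $\varepsilon/2$. Adding these two statements proves the lemma. ■

### C. Proof of Theorem 3.1

**(a)** The basic procedure minimizes σ over plans of cost at most $B$ and applies Lemma 1. It gives at most $\lceil\sigma(\mathbf X^*)\rceil+1\le2k^*+1$ nonzeros. If the support of $\mathbf X^*$ is not a matching, it touches at most $2k^*-1$ points, and the bound improves to $2k^*$. The case $k^*=1$ is solved by inspecting all entries.

Suppose the support is a matching with $k^*\ge2$. Take two of its entries and shift mass to the cheaper one. The other cannot vanish, by minimality of $k^*$. So we may assume $X^*_{ij}=\min\{r_i,c_j\}$ for some $(i,j)$.

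For every $(i,j)$, fix this value, delete row $i$ and column $j$, and reduce $s$ and $B$ accordingly. Run the basic procedure whenever the remainder is feasible. The correct guess gives at most $1+2(k^*-1)+1=2k^*$ nonzeros. Return the sparsest plan found.

**(b)** If the algorithm stops in line 2, Lemma 2 gives

$$\sigma(\mathbf X^+)\le\sigma(\mathbf X^*)+\frac{sD+\varepsilon/2}{2sD}<2k^*+1,$$

and Lemma 1 applies.

Otherwise the bisection maintains $\langle\mathbf C,\mathbf X^-\rangle\le B+\varepsilon<\langle\mathbf C,\mathbf X^+\rangle$. This holds initially because $B\ge\mathrm{OPT}$. Since $0\le\sigma\le2n$, at termination both plans minimize $\langle\mathbf C,\cdot\rangle+\lambda^+\sigma$ to within ε. So does their convex combination $\mathbf X$. Hence

$$B+\varepsilon+\lambda^+\sigma(\mathbf X)\le B+\lambda^+\sigma(\mathbf X^*)+\varepsilon .$$

As $\lambda^+>0$, we get $\sigma(\mathbf X)\le2k^*$, and Lemma 1 applies again. The bisection has $\mathcal O(\log(2nsD/\varepsilon))$ steps. ■

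### D. Proof of Lemma 3

A label cover instance is a bipartite graph with left side $A$ and left alphabet Σ, in which each edge $e$ has a map $\pi_e$ from Σ to the right alphabet. A labeling φ satisfies $e=(a,b)$ if $\pi_e(\varphi(a))=\varphi(b)$. We use the following standard consequence of the PCP theorem and parallel repetition [19, 20].

*For every $\tau>0$, it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than a fraction τ of the edges. The graph may be taken simple and biregular, with degrees and alphabet sizes depending only on τ.*

Set $Q=\lceil1/\delta\rceil$, $t=Q\ln(2/\delta)$ and $\tau=\delta^2/(8t^2)$. Let $\Omega=[Q]^\Sigma$. The hypergraph has vertex set $A\times\Omega$. For $F\subseteq\Omega$ define

$$L(F)=\{\ell\in\Sigma:\ x_\ell\ne1\text{ for all }x\in F\}.$$

A *wedge* is an ordered pair of edges $e=(a,b)$ and $e'=(a',b)$, possibly equal. For each wedge and all nonempty $F,F'\subseteq\Omega$ with $\pi_e(L(F))\cap\pi_{e'}(L(F'))=\emptyset$, add the hyperedge

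$$(\{a\}\times F)\cup(\{a'\}\times F').$$

All degrees and hyperedge sizes are bounded by a constant Δ depending only on δ.

*Completeness.* Let φ satisfy all edges. The set $\{(a,x):x_{\varphi(a)}=1\}$ has size $M/Q\le\delta M$. If it missed a hyperedge, then $\varphi(a)\in L(F)$ and $\varphi(a')\in L(F')$. Both labels project to $\varphi(b)$, a contradiction.

*Soundness.* Let $|I|\ge\delta M$ and $I_a=\{x:(a,x)\in I\}$. Call $a$ *dense* if $|I_a|\ge\delta|\Omega|/2$. At least a fraction $\delta/2$ of $A$ is dense. By biregularity and Cauchy–Schwarz, at least a fraction $\delta^2/4$ of the wedges have two dense ends. For dense $a$,

$$\delta/2\le(1-1/Q)^{|L(I_a)|},$$

so $|L(I_a)|\le t$.

Let $f$ be the fraction of wedges that have two dense ends and satisfy $\pi_e(L(I_a))\cap\pi_{e'}(L(I_{a'}))\ne\emptyset$. Label each $a$ independently and uniformly from $L(I_a)$, or arbitrarily if this list is empty. On each wedge counted by $f$, the two projections agree with probability at least $t^{-2}$.

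Label each right vertex by the projection along a uniformly random incident edge. The expected fraction of satisfied edges is at least $f/t^2$, so $f\le\delta^2/8$.

Thus at least a fraction $\delta^2/8$ of the wedges contribute a hyperedge inside $I$, namely the one with $F=I_a$ and $F'=I_{a'}$. There are at least $|A|=M/|\Omega|$ wedges, so $\beta=\delta^2/(8|\Omega|)$ works. ■

### E. Proof of Theorem 4.1

We prove the bounds $(1+2\delta)n$ and $(2-5\delta)n$, which suffices after rescaling δ. Take a hypergraph from Lemma 3, with hyperedge multiset $E$, so that $|E|\le\Delta M$. Let $T=\lceil2\Delta/\delta\rceil$.

*Construction.* Build a directed graph as follows.

- Each vertex $v$ gives a chain $v_1\to v_2\to\dots\to v_T$.
- Each hyperedge $h$ gives a source $h^+$ and a sink $h^-$, with arcs $h^+\to v_1$ and $v_T\to h^-$ for all $v\in h$.

The number of nodes is $n=TM+2|E|\le(1+\delta)TM$. Both rows and columns are indexed by the nodes. Set

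$$r_i=T+\mathbb 1[i\text{ is a source}],\qquad c_i=T+\mathbb 1[i\text{ is a sink}].$$

Let $C_{ij}=0$ if $i=j$ or $i\to j$ is an arc, and $C_{ij}=1$ otherwise. All masses are within a factor $1+\delta$, and $s=Tn+|E|\le4T^2M$. Choose $\eta>0$ with

$$8\eta T^2<\min\{\beta,\ \delta/(1+\Delta)\}.\tag{4}$$

*Yes case.* For each $h$, choose $v\in h$ in the hitting set, and send one unit from $h^+$ to $h^-$ along the chain of $v$. Use this flow as the off-diagonal part of $\mathbf X$, and fill the diagonal to obtain row sums $\mathbf r$. The diagonal is nonnegative because every outflow is at most $\Delta<T$. Flow conservation gives column sums $\mathbf c$. The cost is zero, and

$$\|\mathbf X\|_0\le n+\delta MT+2|E|\le(1+2\delta)n.$$

*No case.* Take a subplan as in the statement and delete its entries of cost one. The slacks of the remaining subplan $\mathbf X$ satisfy

$$\|\mathbf p\|_1=\|\mathbf q\|_1\le\xi:=2\eta s\le8\eta T^2M.$$

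Its off-diagonal entries form a flow on the arcs, with

$$\mathrm{out}(i)-\mathrm{in}(i)=r_i-c_i-p_i+q_i.\tag{5}$$

We first count off-diagonal entries. Let $I$ be the set of vertices whose chain has an arc with zero flow. Let $Z$ consist of the sources $h^+$ with $h\subseteq I$ and, for each $v\in I$, the nodes of its chain up to the tail of the first such arc. No flow leaves $Z$. Summing (5) over $Z$ gives

$$|\{h\in E:h\subseteq I\}|\le\xi<\beta M.$$

Hence $|I|<\delta M$, and at least $(1-\delta)M(T-1)$ off-diagonal entries are positive.

We next count diagonal entries. Suppose $X_{ii}=0$ at a node $i$ of the chain of $v$. Let $Z'$ consist of that chain up to $i$ and the sources $h^+$ with $v\in h$. No arc enters $Z'$, so (5) gives $\mathrm{out}(i)\le\Delta+\sum_{j\in Z'}q_j$. Since $p_i+\mathrm{out}(i)=T\ge\Delta+1$,

$$\sum_{j=1}^T(p_{v_j}+q_{v_j})+\sum_{h\ni v}q_{h^+}\ge1 .$$

Summed over all $v$, the left side is at most $(1+\Delta)\xi$, which is below $\delta M$ by (4). So at least $(1-\delta)MT$ diagonal entries are positive. Altogether,

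$$\|\mathbf X\|_0\ge(1-\delta)M(2T-1)\ge\frac{(1-\delta)(2-\delta)}{1+\delta}\,n\ge(2-5\delta)n.\qquad■$$

### F. Proof of Theorem 5.1

For an edge $e$, let $u_e\le U_e$ be the masses of its ends. Let $\kappa(\mathbf X)=\sum_eX_e/u_e$, so that $\sigma(\mathbf X)/2\le\kappa(\mathbf X)\le\|\mathbf X\|_0$.

*Blocks.* Compute a vertex $\mathbf X$ minimizing κ over the plans of cost at most $B$, and put $k=\lceil\kappa(\mathbf X)\rceil\le k^*$. Counting tight constraints gives $\|\mathbf X\|_0\le\sigma(\mathbf X)+2\le2k+2$. The support has at most one independent cycle. Otherwise some combination of two cycles would preserve all loads and the cost, and $\mathbf X$ would not be a vertex.

To *split* a point, divide its edges between two copies and give each copy a mass equal to its load. Any subplan on these edges remains a subplan when the copies are merged. A split raises κ by at most 2, because an edge at a copy $v'$ gains at most $X_e/m_{v'}$, and these terms sum to one for each copy.

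One split removes the cycle. Let $t=\lceil\sqrt k\rceil$. In a rooted tree with more than $2t$ edges, take a lowest point with at least $t$ edges below it. Each of its child branches has at most $t$ edges, so one split detaches between $t$ and $2t$ edges. Repeat this, and then group the components.

We obtain $N=\mathcal O(\sqrt k)$ point-disjoint blocks with at most $3t$ edges each. From now on, masses refer to the split instance, in which $\kappa':=\kappa(\mathbf X)\le k+\mathcal O(\sqrt k)$.

*Candidates.* Fix a block and a threshold τ.

- Apply Lemma 1 to the restriction of $\mathbf X$ to the edges with $u_e>\tau$.
- On the edges with $U_e\le\tau$, the numbers $X_e/U_e$ form a fractional bipartite matching. Write it as a convex combination of polynomially many matchings. Pick one of them and put mass $u_e$ on each of its edges.
- Discard the remaining edges.

The first two parts use disjoint points, so their sum is a subplan, which we call a *candidate*. Only the position of τ among the masses matters, so there are polynomially many candidates.

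*Random threshold.* Fix $\lambda>0$ and $b\in\{1/2,1\}$. Draw τ with

$$\Pr[\tau\ge m]=G(m):=\min\{1,b\lambda/m\},$$

and draw the matching according to its weight. For an edge, write $\rho=u_e/U_e$ and $x=u_e/\lambda$. Before purification, its expected mass is

$$X_e\,[1-G(u_e)+\rho G(U_e)]\le X_e.$$

The expected total cost is therefore at most $B$. Let "loss" be the total lost mass and "count" the total number of nonzeros. By Lemma 1,

$$\frac{\mathbb E[\text{loss}]}{\lambda}+\mathbb E[\text{count}]\le2N+\sum_e\frac{X_e}{u_e}\,\Phi_e,\tag{6}$$

where

$$\Phi_e=x\,[G(u_e)-\rho G(U_e)]+(1+\rho)(1-G(u_e))+\rho G(U_e).$$

If $x<b$, then $G(u_e)=1$ and $\Phi_e$ is a convex combination of $x$ and $1$. So $\Phi_e\le1\le\alpha(\eta)$.

If $x\ge b$, put $\psi=1+\rho-\rho^2\in[1,5/4]$. By the AM–GM inequality,

$$\Phi_e-\eta x=b(1-\rho^2)+1+\rho-\frac{b\psi}{x}-\eta x\le b(1-\rho^2)+1+\rho-2\sqrt{b\psi\eta}.$$

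For $b=1/2$, the right side is

$$2-\tfrac12(1-\rho)^2-\sqrt{2\psi\eta}\le2-\sqrt{2\eta}.$$

For $b=1$, it is $1+\psi-2\sqrt{\psi\eta}$. This increases with ψ, so it is at most $\frac94-\sqrt{5\eta}$.

With the better choice of $b$, every edge has $\Phi_e\le\eta x+\alpha(\eta)$. Then (6) becomes

$$\mathbb E[\text{loss}]+\lambda\,\mathbb E[\text{count}]\le\eta s+\lambda K,\qquad K:=\alpha(\eta)\kappa'+2N.\tag{7}$$

*Selection.* Consider all ways of choosing a distribution over candidates in each block with expected total cost at most $B$. Their pairs of expected loss and expected count form a compact convex set. This set contains a point that is coordinatewise at most $(\eta s,K)$. Otherwise a nonnegative linear functional would strictly separate it from that quadrant. By compactness both coefficients could be taken positive, contradicting (7).

Now minimize the expected count subject to expected cost at most $B$ and expected loss at most $\eta s$. This linear program has value at most $K$. It has $N+2$ constraints besides nonnegativity, so a basic optimum mixes candidates in at most two blocks.

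Take the mean subplan in each block and merge the split points. The result has the required mass and cost. Its number of nonzeros is at most

$$K+6t\le\alpha(\eta)k^*+\mathcal O(\sqrt{k^*}).\qquad■$$

### G. Proof of Theorem 5.3

Partition $[0,1]^d$ into cells of side $1/\lceil4d/\eta\rceil$. Replacing locations by cell centers changes each cost by at most $\eta/2$. A *class* is the set of rows in one cell, or the set of columns in one cell.

Fix a trial value $k$. Put $N=\lceil4/\eta\rceil$ and $g=s/(kN)$. Give each point the integer capacity $\lfloor m_v/g\rfloor$. Call it *large* if this exceeds $N^2$, and *small* otherwise. Merge the large points of each class into a *pool*, whose capacity is the sum of theirs.

A *parcel* has a row class, a column class and a size in $\{1,\dots,N^2\}$. It represents mass $g$ times its size. A *schedule* is a multiset of parcels in which each end of each parcel is assigned to a small point or to the pool of its class. We require that:

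1. all capacities are respected;
2. there are at most $(1+1/N)k$ parcels;
3. the total mass lies in $[(1-1/N)s,\ s]$;
4. the cost between cell centers is at most $B+\eta s/2$.

*Existence.* Suppose $k\ge k^*$. Round the entries of $\mathbf X^*$ down to multiples of $g$, which loses mass at most $kg=s/N$. Cut each entry into parcels of size $N^2$ and at most one smaller parcel. The total size is at most $kN$, so there are at most $k+k/N$ parcels. This is a schedule.

*Computation.* Schedules are described by an integer program whose variables count:

- the parcels with each pair of classes and each size;
- the small points of each class and capacity that receive each admissible multiset of sizes;
- the parcels of each size assigned to each pool.

The constraints are conditions 1–4, the available numbers of small points, and, for each class and size, equality between the numbers of parcels and of assigned ends. All are linear. The number of variables depends only on $d$ and η. Lenstra's algorithm [21] therefore solves the program in time that is a function of $(d,\eta)$ times a fixed polynomial.

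Try $k=1,2,\dots$ and stop at the first feasible value. It satisfies $k\le k^*\le2n-1$.

*Recovery.* Pour the parcels of each row pool into its large points, one point at a time, cutting a parcel whenever a point fills. Each filled point holds size more than $N^2$, so there are at most $kN/N^2=k/N$ cuts. Do the same for the column pools.

This gives a subplan with at most $(1+3/N)k$ nonzeros and true cost at most $B+\eta s$. Keep its $k$ largest entries. The remaining mass is at least

$$\frac{1-1/N}{1+3/N}\,s\ge(1-4/N)s\ge(1-\eta)s.\qquad■$$
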